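# A short proof of the coherence condition for preconditioned generalized orthogonal matching pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned generalized orthogonal matching pursuit (Pre-gOMP) reconstructs a sparse signal by selecting $S$ indices per iteration. Tong, Wang, Hu, Wang and Han gave a condition for it to recover every $K$-sparse signal from noiseless samples within $K$ iterations: the mutual coherence of the preconditioned matrix should satisfy $\mu<1/(2K-1)$ if $S=1$, and $\mu<1/(SK-S+1)$ if $S\ge2$. In this paper, we prove this guarantee, with the same constants, by summing one scalar inequality. The proof uses no restricted isometry constant, spectral norm or matrix inverse.

As in the original proof, correlations are taken with normalized columns. For $S\ge3$, the last least-squares problem may have several solutions, and we then take the one given by Gram–Schmidt elimination in the order of selection. Two examples show that neither convention can simply be dropped.

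**Keywords:** Compressed sensing, Preconditioning, Generalized orthogonal matching pursuit, Mutual coherence

## 1 Introduction

Compressed sensing asks for a $K$-sparse vector $\mathbf x\in\mathbb R^n$, that is, one with at most $K$ nonzero entries, given the samples

$$\mathbf y_0=\Psi\mathbf x,\qquad \Psi\in\mathbb R^{m\times n}. \tag{1}$$

Two standard approaches are convex optimization, represented by basis pursuit [1], and greedy search, represented by orthogonal matching pursuit (OMP) [2]. Generalized OMP (gOMP) [3] shortens the search by accepting $S$ columns at a time, some of which may be incorrect.

Guarantees for both approaches are often expressed through the mutual coherence. For a matrix $\Phi$ with nonzero columns $\phi_1,\dots,\phi_n$, this is

$$\mu=\max_{i\ne j}\frac{|\langle\phi_i,\phi_j\rangle|}{\|\phi_i\|_2\|\phi_j\|_2}. \tag{2}$$

With the aim of lowering it, Tong et al. [4] multiply (1) by $\mathbf P=\Psi^T(\Psi\Psi^T)^{-1}$ and run gOMP on $\Phi=\mathbf P\Psi$. Their main theorem gives the recovery condition

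$$\mu<\begin{cases}\dfrac1{2K-1},&S=1,\\[2mm]\dfrac1{(K-1)S+1},&S\ge2.\end{cases} \tag{3}$$

The case $S=1$ is the classical OMP bound of Tropp [5], for which short proofs are known [6, 7]. The bound for $S\ge2$ was obtained earlier for gOMP by Zhao et al. [8]. The closest result on a single iteration is due to Herzet et al. [9], who studied OMP started from a set containing both correct and incorrect indices. The proofs in [4] and [9] both project the selected columns out of the matrix and then estimate the result spectrally.

In this paper, we avoid that step by working directly with the coefficient error. The contributions are as follows.

1. We give a short, self-contained proof that (3) ensures exact recovery from noiseless samples within $K$ iterations. It adapts to gOMP an $\ell_1$ estimate from the analysis of basis pursuit [6, 10, 11].
2. We make explicit two conventions on which the guarantee depends. Correlations must be normalized, and for $S\ge3$ a rule is needed in case the last least-squares solution is not unique. Our proof covers this case without a rank assumption on the selected columns.

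Section 2 states the algorithm and proves the theorem. Section 3 gives two examples concerning the conventions. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 Method

### 2.1 Notations

We write $\Omega=\{1,\dots,n\}$, $T=\operatorname{supp}(\mathbf x)$ and $\mathbf y=\Phi\mathbf x$, and we take $1\le K,S\le n$.

A *fit on* $\Lambda\subseteq\Omega$ is any minimizer $\mathbf u$ of $\|\mathbf y-\Phi\mathbf u\|_2$ subject to $\operatorname{supp}(\mathbf u)\subseteq\Lambda$. All fits on $\Lambda$ have the same residual $\mathbf r=\mathbf y-\Phi\mathbf u$, which is orthogonal to $\phi_j$ for every $j\in\Lambda$. The *score* of an index $j$ is $|\langle\phi_j,\mathbf r\rangle|/\|\phi_j\|_2$. The *weight* of $\Lambda$ is

$$w(\Lambda)=|\Lambda|+2\,|T\setminus\Lambda|. \tag{4}$$

### 2.2 The Pre-gOMP algorithm

For $\Psi$ of full row rank, the preconditioning step forms $\Phi=\mathbf P\Psi$ and $\mathbf y=\mathbf P\mathbf y_0=\Phi\mathbf x$. The reconstruction step is Algorithm 1.

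> **Algorithm 1** Reconstruction step of Pre-gOMP
>
> **Input:** $\Phi$, $\mathbf y$, $K$, $S$.
>
> **Initialization:** $k=0$, $\Lambda_0=\emptyset$, $\mathbf x^0=\mathbf 0$, $\mathbf r_0=\mathbf y$.
>
> **While** $\mathbf r_k\ne\mathbf 0$ and $k<K$:
>
> 1. (Identification) Find $S$ indices of largest score for $\mathbf r_k$, breaking ties arbitrarily.
> 2. (Augmentation) Append the new ones to the list $\Lambda_k$, in order of decreasing score, to form $\Lambda_{k+1}$.
> 3. (Estimation) Let $\mathbf x^{k+1}$ be a fit on $\Lambda_{k+1}$. If there are several, take one supported in the shortest possible initial segment of the list.
> 4. (Residual update) Set $\mathbf r_{k+1}=\mathbf y-\Phi\mathbf x^{k+1}$ and increase $k$ by one.
>
> **Output:** a fit $\hat{\mathbf x}$ on a set $\hat T$ indexing $K$ entries of $\mathbf x^k$ of largest magnitude.

This is the algorithm of [4], with three points made precise.

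- **Normalization.** The proof in [4] treats the columns as unit vectors, through its Lemmas 3 and 4. For unit columns, our scores are exactly the correlations used there.
- **Estimation.** Step 3 agrees with [4] whenever the fit is unique, and [4] specifies no choice otherwise. Our rule is what Gram–Schmidt elimination produces when it takes the columns in order and skips any column spanned by its predecessors.
- **Stopping.** The guarantee in [4] concerns exact recovery in $K$ iterations, so we use zero tolerance and allow $K$ iterations. The pseudocode there also has a cap $k<m/K$, which is inactive for $m\ge K^2$ and plays no part in the analysis of [4].

### 2.3 Sufficient condition based on $\mu$

**Theorem 1.** *Let $\Phi$ be a real matrix with nonzero columns, such as a preconditioned sampling matrix, whose mutual coherence satisfies (3). Then, for every $K$-sparse $\mathbf x$, Algorithm 1 applied to $\mathbf y=\Phi\mathbf x$ stops after $k\le K$ iterations with $\mathbf x^k=\mathbf x$, and it returns $\hat{\mathbf x}=\mathbf x$.*

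**Remark 1.** The residuals and the selected indices do not depend on which fit is taken in Step 3. Hence the conclusions $T\subseteq\Lambda_k$ and $\mathbf r_k=\mathbf 0$ hold for every choice of fits.

### 2.4 Proof of Theorem 1

The proof needs one lemma.

**Lemma 1.** *Suppose that $(w(\Lambda)-1)\mu<1$, and let $\mathbf u$ be a fit on $\Lambda$. If $\mathbf u\ne\mathbf x$, then the residual is nonzero and every index of largest score lies in $T\setminus\Lambda$.*

*Proof.* Rescaling the columns, and the coefficients inversely, changes no support, score or residual. We may therefore assume that the columns have unit norm. Put

$$\mathbf h=\mathbf x-\mathbf u\neq\mathbf 0,\qquad \tau=\mu\|\mathbf h\|_1,\qquad c_j=\langle\phi_j,\Phi\mathbf h\rangle .$$

The residual is $\Phi\mathbf h$, so the scores are the numbers $|c_j|$. Since $c_j-h_j=\sum_{i\ne j}\langle\phi_j,\phi_i\rangle h_i$, we have

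$$|c_j-h_j|\le\tau-\mu|h_j|\qquad(j\in\Omega). \tag{5}$$

Every index outside $T\setminus\Lambda$ has score at most $\tau$. Indeed, $c_j=0$ for $j\in\Lambda$, and (5) applies with $h_j=0$ for $j\notin T\cup\Lambda$.

Suppose that the scores in $T\setminus\Lambda$ were also at most $\tau$. By (5), we have $(1+\mu)|h_j|\le\tau+|c_j|$. The right-hand side equals $\tau$ on $\Lambda$ and is at most $2\tau$ on $T\setminus\Lambda$. Summing over $T\cup\Lambda$, which contains the support of $\mathbf h$, gives

$$(1+\mu)\|\mathbf h\|_1\le w(\Lambda)\,\tau=w(\Lambda)\,\mu\|\mathbf h\|_1 . \tag{6}$$

This contradicts $(w(\Lambda)-1)\mu<1$. So some index in $T\setminus\Lambda$ has score greater than $\tau\ge0$, and both claims follow. ∎

We now prove Theorem 1. Let $W=2K$ if $S=1$, and $W=(K-1)S+2$ if $S\ge2$. Condition (3) says that $(W-1)\mu<1$, so Lemma 1 applies to every set of weight at most $W$.

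Suppose that $k$ iterations have been performed, where $0\le k\le K-1$, and that each has added an index of $T$. Then

$$w(\Lambda_k)\le Sk+2(K-k)\le W. \tag{7}$$

If $\mathbf x^k=\mathbf x$, the loop stops. Otherwise, by Lemma 1, the loop continues and the first index it appends lies in $T\setminus\Lambda_k$. By induction, either the loop stops with $\mathbf x^k=\mathbf x$ for some $k<K$, or it performs $K$ iterations, each of which begins by adding an index of $T$.

In the latter case, let $\Lambda'$ consist of $\Lambda_{K-1}$ and the next index appended. Then $T\subseteq\Lambda'$ and $w(\Lambda')=w(\Lambda_{K-1})-1\le W$. The vector $\mathbf x$ is a fit on $\Lambda_K$ with zero residual, and it is supported in the initial segment $\Lambda'$. By Step 3, $\mathbf x^K$ is therefore a fit on $\Lambda'$ with zero residual, and Lemma 1 gives $\mathbf x^K=\mathbf x$.

In both cases the last iterate is $\mathbf x$, so $T\subseteq\hat T$ and $w(\hat T)=K\le W$. The fit $\hat{\mathbf x}$ has zero residual, and Lemma 1 gives $\hat{\mathbf x}=\mathbf x$. ∎

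**Remark 2.** The rule in Step 3 was used only at iteration $K$. For $S\le2$ it is unnecessary, because $w(\Lambda_K)\le SK\le W$ and Lemma 1 applies to $\Lambda_K$ itself.

## 3 Examples

The following examples are not needed for the proof. They show that the theorem of [4] would be false without normalization, or with an arbitrary choice of the last fit. Both use the fact that $\Phi=\mathbf P\Psi$ is the orthogonal projection onto $(\ker\Psi)^\perp$, so that $\Phi^T\Phi=\Phi$.

### 3.1 Unnormalized correlations

Let $K=S=1$, and let $\Psi\in\mathbb R^{2\times3}$ have kernel spanned by $(3,1,1)^T$. Then

$$\Phi=\frac1{11}\begin{pmatrix}2&-3&-3\\-3&10&-1\\-3&-1&10\end{pmatrix},\qquad \mu=\frac3{\sqrt{20}}<1,$$

so (3) holds. For $\mathbf x=(1,0,0)^T$, the unnormalized correlations are $\Phi^T\mathbf y=\frac1{11}(2,-3,-3)^T$. Ranking these by magnitude selects an incorrect index, and recovery fails.

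### 3.2 A non-unique last fit

Let $K=S=3$ and $\mathbf Q=\mathbf I_9-\frac19\mathbf 1\mathbf 1^T$. Take $\Phi=\operatorname{diag}(\mathbf Q,\mathbf Q)$, which arises from any $\Psi\in\mathbb R^{16\times18}$ with the same kernel. All columns have the same norm, and $\mu=1/8<1/7$, so (3) holds. The second block serves only to meet the requirement $S\le\min\{K,m/K\}$ of [4].

Let $\mathbf x=(33,9,3,0,\dots,0)^T$. The correlations vanish on the second block and on $\Lambda_k$. At an unselected index $j\le9$, the correlation is $x_j$ minus the mean of $\mathbf x$ over the unselected indices of the first block. Up to a permutation of the indices $4,\dots,9$, the run is as follows.

| $k$ | First nine entries of $\Phi^T\mathbf r_k$ | Indices selected next |
|---|---|---|
| 0 | $(28,4,-2,-5,-5,-5,-5,-5,-5)$ | $1,4,5$ |
| 1 | $(0,7,1,0,0,-2,-2,-2,-2)$ | $2,6,7$ |
| 2 | $(0,0,2,0,0,0,0,-1,-1)$ | $3,8,9$ |

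Thus $\Lambda_3=\{1,\dots,9\}$ contains $T$, but its columns are linearly dependent. The fit of minimum Euclidean norm is $\Phi\mathbf x$, whose nonzero entries form the first row of the table. Its three largest entries in magnitude miss indices 2 and 3, so this choice leads to a wrong output. The rule in Step 3 returns $\mathbf x$.

## 4 Results and discussion

**Comparison with [4].** We keep the induction of [3, 4], in which each iteration gains a correct index. The difference lies in the inductive step. In [4], a lower bound on the best correct correlation and an upper bound on the $S$th incorrect one are derived separately. Each requires expanding a projection and bounding an inverse Gram matrix. The argument occupies displays (11)–(30) there and rests on three quoted lemmas, covering norm inequalities, cross-Gram matrices and restricted isometry constants. Here, (5)–(7) do the same work and nothing is quoted.

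**Comparison with [8] and [9].** If $|T|=K$ and $\Lambda$ contains $g$ correct and $b$ incorrect indices, then $w(\Lambda)=2K-g+b$. The hypothesis of Lemma 1 is thus the condition $\mu<1/(2K-g+b-1)$ of Herzet et al. [9, Theorem 3], and the selection guarantee in the lemma is due to them. Their proof bounds the partial exact recovery condition of Soussen et al. [12] by means of restricted isometry estimates for the projected matrix. Our contribution is the direct proof, which needs neither ingredient. Of [8] we have seen only the abstract, so we credit its bound but cannot compare proofs.

**Comparison with short proofs for OMP.** Wang and Shim [7] regard the residual as a new measurement of a sparse vector, as we do in writing $\mathbf r=\Phi\mathbf h$. For $S=1$ this vector remains $K$-sparse, and the known arguments are already brief. For $S\ge2$ it can have $(K-1)S+1$ nonzero entries, and applying the OMP bound to it gives only $\mu<1/(2(K-1)S+1)$. The sum (6) reaches (3) because a selected index has zero correlation, so it is counted once rather than twice.

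**Origin of the inequality.** When $\Phi\mathbf h=\mathbf 0$, inequality (5) becomes $(1+\mu)|h_j|\le\mu\|\mathbf h\|_1$. This is the null-space estimate behind the coherence bounds for basis pursuit of Donoho and Elad [10] and Gribonval and Nielsen [11]. A perturbed form is used for noisy $\ell_1$ minimization in [6]. We apply it to the least-squares error of a greedy iteration.

## 5 Conclusion

We have given a short proof that (3) guarantees exact recovery of $K$-sparse signals from noiseless samples by Pre-gOMP within $K$ iterations. The result holds with normalized correlations and, for $S\ge3$, with a non-unique last fit resolved in the order of selection. The proof sums a coordinatewise bound on the coefficient error, and both cases of (3) come from the single count $Sk+2(K-k)$.

## References

1. S. S. Chen, D. L. Donoho, M. A. Saunders, Atomic decomposition by basis pursuit. *SIAM Rev.* **43**(1), 129–159 (2001)
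2. Y. C. Pati, R. Rezaiifar, P. S. Krishnaprasad, Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition, in *Proc. 27th Asilomar Conference on Signals, Systems and Computers* (IEEE, 1993)
3. J. Wang, S. Kwon, B. Shim, Generalized orthogonal matching pursuit. *IEEE Trans. Signal Process.* **60**(12), 6202–6216 (2012)
4. Z. Tong, F. Wang, C. Hu, J. Wang, S. Han, Preconditioned generalized orthogonal matching pursuit. *EURASIP J. Adv. Signal Process.* (2020)
5. J. A. Tropp, Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory* **50**(10), 2231–2242 (2004)
6. D. L. Donoho, M. Elad, V. N. Temlyakov, Stable recovery of sparse overcomplete representations in the presence of noise. *IEEE Trans. Inf. Theory* **52**(1), 6–18 (2006)
7. J. Wang, B. Shim, A simple proof of the mutual incoherence condition for orthogonal matching pursuit. arXiv:1105.4408 (2011)
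8. J. Zhao, S. H. Bi, X. Bai, H. Y. Tang, H. Wang, Coherence-based performance analysis of the generalized orthogonal matching pursuit algorithm. *J. Beijing Inst. Technol.* **24**(3), 369–374 (2015)
9. C. Herzet, C. Soussen, J. Idier, R. Gribonval, Exact recovery conditions for sparse representations with partial support information. *IEEE Trans. Inf. Theory* **59**(11), 7509–7524 (2013). arXiv:1305.4008
10. D. L. Donoho, M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Natl. Acad. Sci. USA* **100**(5), 2197–2202 (2003)
11. R. Gribonval, M. Nielsen, Sparse representations in unions of bases. *IEEE Trans. Inf. Theory* **49**(12), 3320–3325 (2003)
12. C. Soussen, R. Gribonval, J. Idier, C. Herzet, Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Trans. Inf. Theory* **59**(5), 3158–3174 (2013)
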